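# Ordered Replenishment for Inventory Control under General Lead-Time Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

Replenishment orders with independent random lead times arrive out of order, and no optimal inventory policy is known for this classical model. At demand rate $r$, the best base-stock policy costs $\Theta(\sqrt r)$. Stolyar and Wang proved that $o(\sqrt r)$ is attainable for exponential lead times, which left open both the optimal rate and the case of other distributions. We address both questions. In our policy, ordered replenishment (OrRe), each order has a local state indexed by its issue time. OrRe beats base stock asymptotically for every nondeterministic lead time with finite mean. Under a mild regularity condition, we prove that cost $o(\sqrt r)$ is attainable exactly when the lead time can be arbitrarily short and its Laplace transform has no zero in the open right half-plane. When the transform has no zero in the closed half-plane, we find the exact coefficient of $\sqrt r$ in the optimal cost. For gamma lead times of shape $k$, the optimal cost is $\Theta(r^{k/(2k+1)})$. In the exponential case it is therefore $\Theta(r^{1/3})$.

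## 1 Introduction

Base-stock policies are the standard way to control a single item with backlogged demand (Zipkin 2000). They keep the sum of net inventory and outstanding orders constant. They are optimal for deterministic lead times, and also in standard models of random lead times where orders cannot overtake each other (Kaplan 1970).

When lead times are independent, orders cross. The state then includes the age of every outstanding order, and base stock is no longer optimal. Much of the literature studies how to set the base-stock level in this case (Zalkind 1978; Robinson, Bradley, and Thomas 2001). Srinivasan, Novack, and Thomas (2011) compute better policies for small instances. Disney et al. (2016) show that a proportional ordering rule can lower the inventory variance.

The closest work is that of Stolyar and Wang (2022), who let the demand rate $r$ grow. For exponential lead times, they prove that a generalized base-stock policy costs $o(\sqrt r)$, against $\Theta(\sqrt r)$ for base stock. For other distributions they give simulations. To our knowledge, two questions have remained open since. How fast does the optimal cost grow? For which lead-time distributions can the square-root law be beaten?

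Out-of-order arrivals also occur in asynchronous learning. Ordered momentum (Shi, Yang, and Li 2024) and ordered local momentum (OrLoMo) (Shi, Wang, and Li 2026) weight each job by its issue index. They are analyzed through a virtual process whose gap to the real one is an explicit sum over jobs.

We build a policy, ordered replenishment (OrRe), that has a similar structure. Our virtual process also yields lower bounds that hold for all policies. We obtain the following results.

- For every nondeterministic lead time with finite mean, OrRe improves the leading constant of base stock.
- We characterize when the optimal cost is $o(\sqrt r)$, within a class that contains all light-tailed and all infinitely divisible lead times.
- When the Laplace transform has no zero in the closed right half-plane, we give the limit of the optimal cost divided by $\sqrt r$ in closed form. OrRe approaches this limit.
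- For gamma lead times we prove matching upper and lower bounds on the growth rate. For exponential lead times, this sharpens $o(\sqrt r)$ to $\Theta(r^{1/3})$.

## 2 Preliminary

This section fixes the model and recalls two related methods.

### 2.1 Problem Formulation

Demand $D_t$ is a Poisson process of rate $r$, and $\tilde D_t=D_t-rt$. Unit orders are issued at times $0\le s_1\le s_2\le\cdots$, finitely many in any bounded interval. Orders cannot be cancelled. Order $j$ arrives at time $s_j+L_j$. The $L_j$ are independent copies of a lead time $L$ and are independent of the demand.

Let $O_t$ and $A_t$ count the orders issued and received by time $t$. The system starts empty, so the net inventory is $Y_t=A_t-D_t$. A policy may use a private random seed and the whole past, including which order arrived when. Its cost is

$$\limsup_{T\to\infty}\frac1T\int_0^T\mathbb E\,c(Y_t)\,dt,\qquad c(y)=hy^++py^-,\quad h,p>0 .$$

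The infimum over all policies is $C^*(r)$. Constants in $O(\cdot)$ never depend on $r$ or $t$.

Let $F$ be the distribution function of $L$, and put

$$\bar F=1-F,\qquad \mu=\mathbb EL,\qquad \ell_0=\inf\{u:F(u)>0\},\qquad \varphi(z)=\mathbb Ee^{-zL}\quad(\operatorname{Re}z\ge0).$$

We write $(F*g)(t)=\int g(t-\ell)\,dF(\ell)$. For a function of two variables, convolution acts on the first. Processes and kernels vanish at negative times unless stated otherwise. For a process $X$, let

$$\langle X\rangle=\limsup_{T\to\infty}\frac1T\int_0^T\mathbb E|X_t|\,dt .$$

The cost of a policy lies between $\min(h,p)\langle Y\rangle$ and $\max(h,p)\langle Y\rangle$. Finally, let $\kappa=\min_m\mathbb Ec(m+Z)$ for a standard normal $Z$, and let $m_*$ be the minimizer.

### 2.2 Base-Stock Policies

A base-stock policy issues one order for each demand. In steady state, the number of outstanding orders is Poisson with mean $r\mu$. The best base-stock level therefore costs $(\kappa\sqrt\mu+o(1))\sqrt r$. The generalized policy of Stolyar and Wang instead steers the number of outstanding orders toward a target that depends on $Y_t$. Neither policy uses the ages of the orders.

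### 2.3 Ordered Local Momentum

In OrLoMo, each of $K$ workers starts a job with zero local momentum. Suppose that a job issued at iteration $i$ returns at iteration $t$. It enters the global momentum with weight $\beta^{\lceil t/K\rceil-\lceil i/K\rceil}$, and the parameter is corrected for the steps that the job missed. The real iterate then differs from a virtual, in-order iterate by one age-weighted term for each outstanding job.

## 3 Methodology

We first describe OrRe and then state the upper and lower bounds.

### 3.1 OrRe

OrRe is specified by two kernels. A *demand kernel* $a(u)$ is the response to a demand of age $u$. An *order kernel* $b(u,\ell)$ is the local momentum, at age $u$, of an order with lead time $\ell$. It must be *nonanticipating*:

$$b(u,\ell)=b(u,\ell')\quad\text{whenever }\ell,\ell'>u .$$

We call the pair $(a,b)$ *regular* if three conditions hold. Both kernels vanish for $u$ outside a bounded subinterval of $[0,\infty)$. Both are continuously differentiable in $u\in\mathbb R$, with uniformly bounded derivatives. Finally, $\mathbb Eb(u,L)=0$ for all $u$.

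> **Algorithm 1: OrRe**
>
> **Input:** demand rate $r>1$, regular kernels $(a,b)$, level $S\ge0$.
>
> 1. Set $\rho=r^{3/4}$ and $\lambda=r-\rho$.
> 2. **Scheduled stream.** Issue one order at each time $t_j=j/\lambda$, $j\ge1$. Denote its lead time by $L^{\rm s}_j$.
> 3. **Global momentum.** Maintain
> $$G_t=\int_0^ta(t-s)\,d\tilde D_s-\sum_jb(t-t_j,L^{\rm s}_j).$$
> 4. **Corrective stream.** Set $Q_t=S+\rho t+\tilde D_t+G_t$. Issue further orders so that their cumulative number is $O^{\rm c}_t=\lfloor\sup_{0\le s\le t}Q_s\rfloor$.

The parts of the policy have the following roles.

- The local momentum of an order starts from zero at its issue time. It follows a common curve while the order is outstanding. After the arrival, it follows a curve selected by the age at which the order arrived.
- The two streams together keep the inventory position $O_t-D_t$ close to $S+G_t$.
- The corrective stream has rate $\rho\gg\sqrt r$, so it can absorb downward corrections by slowing down. Since $\rho\ll r$, its own lead-time noise is negligible.

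Define the arrival error of one order by $e(u,\ell)=\mathbf 1\{\ell\le u\}-F(u)$. We measure a pair of kernels by

$$\sigma^2(a,b)=\int_0^\infty(\bar F-F*a)(u)^2\,du+\int_0^\infty\mathbb E\big[(e-F*b)(u,L)^2\big]\,du. \tag{1}$$

Let $\sigma_F$ be the infimum of $\sigma(a,b)$ over $a\in L^2(0,\infty)$ and nonanticipating $b\in L^2(du\times dF)$.

**Remark 1.** The choice $a=b=0$ gives $\sigma^2=\mu$, the base-stock value. For exponential lead times of mean one, the kernel $a(u)=(\gamma-1)e^{-\gamma u}$ is Polyak momentum in continuous time. It gives $(\bar F-F*a)(u)=e^{-\gamma u}$, whose norm tends to zero as $\gamma\to\infty$. The split into a constant stream and a responsive stream resembles the tailored base-surge policy of Allon and Van Mieghem (2010).

### 3.2 Cost Analysis

All proofs are in the appendix. Assumption 1 is in force throughout. Assumption 2 is used only where it is named.

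**Assumption 1.** $L>0$ almost surely, and $\mu<\infty$.

**Assumption 2.** Either $\mathbb Ee^{\epsilon L}<\infty$ for some $\epsilon>0$, or $\varphi$ has no zero on the imaginary axis.

Our first auxiliary process is the *virtual arrival count* $(F*O)_t=\sum_jF(t-s_j)$. It credits each order according to its issue time alone. Its gap to the real count is

$$N_t=A_t-(F*O)_t=\sum_je(t-s_j,L_j),\qquad\text{so that}\qquad Y=F*O+N-D. \tag{2}$$

In general, $N$ is not a martingale in time. It is a martingale sum in the order of issue. Let $\mathcal H_j$ be generated by the seed, the entire demand process and $L_1,\dots,L_j$.

**Lemma 1.** Consider any policy with $\mathbb EO_t<\infty$. Let $g(u,\ell)$ be bounded and vanish for $u<0$. Suppose that $\mathbb Eg(u,L)=0$ for all $u$, and put $v_g(u)=\mathbb Eg(u,L)^2$. Then the terms $g(t-s_j,L_j)$ are martingale differences for $(\mathcal H_j)$. Their sum has mean zero given $D$, and its second moment is $\mathbb E\sum_jv_g(t-s_j)$. In particular,

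$$\mathbb E[N_t\mid D]=0,\qquad \mathbb EN_t^2\le\mathbb E\big[O_t-(F*O)_t\big].$$

**Lemma 2.** Every policy of finite cost satisfies $\limsup_T\mathbb EO_T/T\le2r$ and $\langle N\rangle\le\sqrt{2r\mu}$. Moreover, if $g\in L^1(\mathbb R)$ has support bounded from below, then

$$\Big\langle\sum_jg(\cdot-s_j)\Big\rangle\le2r\|g\|_1 .$$

**Lemma 3.** In Algorithm 1, $\sup_{t\ge0}\mathbb E|O^{\rm c}_t-Q_t|=O(r^{1/4})$.

Our second auxiliary process looks ahead by the minimum lead time. Let $\pi(u)=1-\bar F(u+\ell_0)/\bar F(u)$, with $0/0=0$. The *virtual inventory* is

$$\hat Y_t=Y_t+\sum_{j\text{ outstanding at }t}\pi(t-s_j)-r\ell_0 . \tag{3}$$

As in OrLoMo, each outstanding order contributes one age-weighted term. The remaining weight is credited when the order arrives. A projection of this kind is used for lost sales by van Jaarsveld and Arts (2024). For $u\ge0$, set $\psi(u)=\bar F(u)\pi(u)(1-\pi(u))$, and define

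$$\sigma_0^2=\ell_0+\int_0^\infty\psi(u)\,du=\mu-\int_0^\infty\frac{\bar F(u+\ell_0)^2}{\bar F(u)}\,du. \tag{4}$$

**Lemma 4.** Under Assumption 2, if $\varphi$ has no zero with $\operatorname{Re}z>0$, then $\sigma_F\le\sigma_0$.

**Theorem 1.** Fix regular kernels and let $S=r\mu+m_*\sigma(a,b)\sqrt r$. As $r\to\infty$, OrRe costs at most $\kappa\sigma(a,b)\sqrt r+O(r^{3/8})$. Moreover, with $L'$ an independent copy of $L$,

$$\limsup_{r\to\infty}\frac{C^*(r)}{\sqrt r}\le\kappa\sigma_F,\qquad \sigma_F^2\le\mu-\int_0^\infty\mathbb P(L'-L>u)^2\,du .$$

**Theorem 2.** Under Assumption 2, $C^*(r)=o(\sqrt r)$ if and only if $\ell_0=0$ and $\varphi$ has no zero with $\operatorname{Re}z>0$. If $\ell_0>0$ or such a zero exists, then $C^*(r)=\Theta(\sqrt r)$, even without Assumption 2.

**Theorem 3.** If $\varphi$ has no zero with $\operatorname{Re}z\ge0$, then

$$\lim_{r\to\infty}\frac{C^*(r)}{\sqrt r}=\kappa\left(\mu-\int_0^\infty\frac{\bar F(u+\ell_0)^2}{\bar F(u)}\,du\right)^{1/2}.$$

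**Theorem 4.** If $L$ has a gamma distribution of shape $k>0$, then $C^*(r)=\Theta(r^{k/(2k+1)})$. For exponential lead times, $C^*(r)=\Theta(r^{1/3})$.

**Remark 2.** The integrand in Theorem 1 is the squared probability that two orders issued $u$ apart cross. Together, Theorems 1 and 3 show that base stock is asymptotically optimal if and only if $L$ is deterministic.

**Remark 3.** In linear-quadratic control, it is classical that delays and right half-plane zeros limit the attainable accuracy (Åström 1970; Kwakernaak and Sivan 1972). Theorem 2 shows that the same condition governs the present problem. Here the cost is piecewise linear, orders are nonnegative integers, and the orders themselves generate noise.

**Remark 4.** The exponents in Theorem 4 arise because orders cannot be negative. The upper bound uses a second, clipped policy, given in the appendix, which feeds back the gap $N$ in (2) directly.

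## 4 Examples

The table below follows from the theorems and involves no simulation. Base stock costs $\Theta(\sqrt r)$ in every row.

| Lead time | Optimal cost |
|---|---|
| Exponential | $\Theta(r^{1/3})$ |
| Erlang with two phases | $\Theta(r^{2/5})$ |
| Uniform on $[0,1]$, or lognormal | $o(\sqrt r)$ |
| Density $2/3$ on $[0,1]$ and $1/3$ on $[1,2]$ | $o(\sqrt r)$ |
| Density $1/3$ on $[0,1]$ and $2/3$ on $[1,2]$ | $\Theta(\sqrt r)$ |
| $\ell_0>0$ plus an exponential of mean one | $\sim\kappa\sqrt{r\,(\ell_0+(1-e^{-2\ell_0})/2)}$ |

The transform of an infinitely divisible lead time is an exponential, so it has no zeros. Theorem 3 therefore covers the gamma, lognormal, inverse Gaussian and Pareto laws, with any positive shift (Steutel and van Harn 2004).

The two step densities have transforms $\frac{1-e^{-z}}{3z}(2+e^{-z})$ and $\frac{1-e^{-z}}{3z}(1+2e^{-z})$. The second vanishes at a point with real part $\log2$. Thus a density that is positive at the origin is not enough to beat the square-root law.

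## 5 Conclusion

Accounting for orders by their issue times gives both policies and lower bounds for inventory systems with crossing orders. It determines the optimal growth rate for gamma lead times, and the optimal constant when $\varphi$ has no zeros. It also decides, under Assumption 2, when the square-root law can be beaten. We have not determined the optimal constant when $\varphi$ has zeros and the cost is of order $\sqrt r$. Nor do we know whether Assumption 2 can be dropped.

## Appendix

### A.1 Standard Tools

**(T1) Normal approximation.** Consider a finite sum of independent centered variables $\xi_i$. Its Wasserstein-1 distance from the centered normal law of equal variance is at most a universal constant times $\sum\mathbb E|\xi_i|^3/\sum\mathbb E\xi_i^2$ (Chen, Goldstein, and Shao 2011, Chapter 4).

Now let $W$ be such a sum with $|\xi_i|\le B$, plus an independent integral $\int_0^tg\,d\tilde D$ with deterministic $|g|\le B$. Split the integral into short intervals and let their length tend to zero. The third absolute moments of the pieces sum to $r\int|g|^3$ in the limit. Since $c$ is Lipschitz, uniformly in $m$,

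$$\mathbb Ec(m+W)=\mathbb Ec\big(m+\sqrt{\operatorname{Var}W}\,Z\big)+O(B).$$

Expanding the fourth moment also gives $\mathbb EW^4\le3(\operatorname{Var}W)^2+B^2\operatorname{Var}W$. With Hölder's inequality, this shows that a Poisson variable $\Pi$ of mean $y\ge1$ has $\mathbb E|\Pi-y|\ge\sqrt y/2$.

**(T2) Factorization** (Garnett 2007, Chapter II). Let $\varphi\not\equiv0$ be analytic on $\operatorname{Re}z>0$ with $|\varphi|\le1$. Then $\varphi(z)=e^{-\tau z}I_1(z)I_2(z)\Phi(z)$. Here $\tau\ge0$, $I_1$ is the Blaschke product of the zeros, and $\Phi$ is outer with $|\Phi|\le1$. The remaining factor satisfies

$$|I_2(x+i\omega)|=\exp\Big(-\int\frac{x\,d\nu(y)}{x^2+(\omega-y)^2}\Big)$$

for a singular measure $\nu\ge0$. For $\nu$-almost every $\omega$, it tends to zero as $x\downarrow0$. The closure of $\varphi H^2$ is $e^{-\tau z}I_1I_2H^2$. By the Paley–Wiener theorem, the Laplace transform identifies $L^2(\tau,\infty)$ with $e^{-\tau z}H^2$.

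**(T3) Wiener's theorem** (Wiener 1932). If the Fourier transform of $g\in L^1(\mathbb R)$ never vanishes, then the translates of $g$ span a dense subspace of $L^1(\mathbb R)$.

### A.2 Proofs of the Lemmas

**Proof of Lemma 1.** The decision to issue order $j$ uses only the seed, the demand and earlier orders. Hence $s_j$ is $\mathcal H_{j-1}$-measurable, while $L_j$ is independent of $\mathcal H_{j-1}$. The terms are therefore martingale differences with conditional variances $v_g(t-s_j)$. The expected sum of these variances is at most $\|g\|_\infty^2\mathbb EO_t$, so the martingale converges in $L^2$. This gives both moment formulas, because $D$ is $\mathcal H_0$-measurable.

For $g=e$ we have $v_g=F\bar F\le\bar F$, and $\sum_{s_j\le t}\bar F(t-s_j)=O_t-(F*O)_t$. ∎

**Proof of Lemma 2.** The process $A=Y+D$ is nondecreasing and the cost is finite. So, for fixed $r$ and $T\to\infty$,

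$$T\,\mathbb EA_T\le\int_T^{2T}\mathbb EA_t\,dt\le\tfrac32rT^2+o(T^2).$$

Choose $\ell$ with $F(\ell)\ge3/4$. Since $L_j$ is independent of $s_j$, we have $\mathbb EA_{T+\ell}\ge\frac34\mathbb EO_T$. This proves the first claim.

If $g$ vanishes below $-B$, then $\int_0^T\sum_j|g(t-s_j)|\,dt\le\|g\|_1O_{T+B}$. This proves the last claim. Apply it to $g=\bar F\mathbf 1_{[0,\infty)}$. Lemma 1 and the Cauchy–Schwarz inequality then give $\langle N\rangle\le\sqrt{2r\mu}$. ∎

**Proof of Lemma 3.** We have $|O^{\rm c}_t-Q_t|\le1+R_1+R_2$, where

$$R_1=\sup_{0\le s\le t}\big(\tilde D_s-\tilde D_t-\tfrac\rho2(t-s)\big),\qquad R_2=\sup_{0\le s\le t}\big(G_s-G_t-\tfrac\rho2(t-s)\big).$$

Read backward from $t$, the demand is a Poisson process $\Pi_u$ of rate $r$. Put $\theta=\rho/r$. Then $r(e^{-\theta}-1+\theta)\le\theta\rho/2$, so $\exp\{\theta(ru-\Pi_u-\rho u/2)\}$ is a supermartingale. Hence $\mathbb P(R_1>y)\le e^{-\theta y}$, and $\mathbb ER_1\le r^{1/4}$.

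By regularity, $G$ is continuously differentiable. Both $G_s$ and $G'_s$ have the form in (T1), with $B=O(1)$ and variance $O(r)$. Their fourth moments are therefore $O(r^2)$, uniformly in $s$. For integers $1\le n\le t$, let

$$\Gamma_n=\sup\{|G_s-G_t|:s\ge0,\ n\le t-s\le n+1\}.$$

On a unit interval, $\sup|G|$ is at most an endpoint value plus $\int|G'|$. Thus $\mathbb E\Gamma_n^4=O(r^2)$, uniformly in $n$. Moreover,

$$R_2\le\int_{(t-1)^+}^t\big(|G'_s|-\tfrac\rho2\big)^+ds+\sum_{1\le n\le t}\big(\Gamma_n-\tfrac{\rho n}2\big)^+ .$$

Using $(x-y)^+\le x^4/y^3$, we get $\mathbb ER_2=O(r^2/\rho^3)=O(1)$. ∎

**Proof of Lemma 4.** *Step 1: the range of the convolution.* Apply (T2) to $\varphi$. There are no zeros, so $I_1=1$. Since $\varphi$ is continuous up to the imaginary axis, $\nu$ is carried by $\{\omega:\varphi(i\omega)=0\}$. If this set is empty, then $\nu=0$.

Otherwise $L$ has an exponential moment, and $\varphi$ is analytic across the axis. Its zeros there are isolated and of finite order, so $\nu$ is atomic. An atom at $\omega$ would give $|\varphi(x+i\omega)|\le e^{-\nu(\{\omega\})/x}$, which contradicts finite order. So again $\nu=0$.

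The closure of $F*L^2(0,\infty)$ is therefore $L^2(\tau,\infty)$. Every $F*g$ vanishes below $\ell_0$, and $F*\mathbf 1_{[0,1]}$ is positive on $(\ell_0,\ell_0+1)$. Hence $\tau=\ell_0$. In particular, the first term of (1) has infimum $\int_0^{\ell_0}\bar F^2=\ell_0$.

*Step 2: nonanticipating kernels.* Let $\mathcal N$ be the space of nonanticipating kernels in $L^2(du\times dF)$, and let $F^\circ$ be the law of $L-\ell_0$. By Step 1, $F^\circ*L^2(0,\infty)$ is dense in $L^2(0,\infty)$. We claim that $F^\circ*\mathcal N$ is dense in $\mathcal N$.

It suffices to approximate a bounded $b\in\mathcal N$ with bounded support in $u$. Let $\eta$ be a smooth probability density supported in $[0,\delta]$. Choose $g_n\in L^2(0,\infty)$ with $F^\circ*g_n\to\eta$. Convolution with $g_n$ uses only earlier ages, so it preserves nonanticipation. By Young's inequality, $g_n*b\in\mathcal N$ and $F^\circ*(g_n*b)\to\eta*b$. Finally, $\eta*b\to b$ as $\delta\to0$.

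*Step 3: the second term of (1).* For $u\ge0$, let

$$b_0(u,\ell)=\mathbf 1\{\ell\le u\}+\pi(u)\mathbf 1\{\ell>u\}-F(u+\ell_0).$$

This is the conditional mean of $e(u+\ell_0,L)$ given what is known about the order at age $u$. Hence $b_0\in\mathcal N$, and

$$\mathbb E\big[(e(u+\ell_0,L)-b_0(u,L))^2\big]=\psi(u).$$

By Step 2, $F*b$ can approximate $b_0(u-\ell_0,\ell)$ arbitrarily well. Also, $e(u,L)=0$ almost surely for $u<\ell_0$. So the second term of (1) has infimum at most $\int\psi$. ∎

### A.3 Proof of Theorem 1

Write $\sigma=\sigma(a,b)$. The number of scheduled orders received by time $t$ is

$$\lambda\int_0^tF+\sum_je(t-t_j,L^{\rm s}_j)+O(1).$$

The number of corrective orders received is $(F*O^{\rm c})_t+N^{\rm c}_t$, where $N^{\rm c}$ is the gap (2) for that stream. The process $O^{\rm c}$ does not depend on the corrective lead times. So Lemma 1 applies to this stream, with the scheduled lead times included in the seed. Since $\mathbb EQ_t=S+\rho t$, Lemmas 1 and 3 give

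$$\mathbb E(N^{\rm c}_t)^2\le S\bar F(t)+\rho\mu+O(r^{1/4}).$$

By Lemma 3, replacing $F*O^{\rm c}$ by $F*Q$ causes an error of mean absolute value $O(r^{1/4})$. Moreover,

$$(F*Q)_t=SF(t)+\rho\int_0^tF+\int_0^tF(t-s)\,d\tilde D_s+(F*G)_t .$$

Add the two streams and subtract $D_t=rt+\tilde D_t$. With $q=e-F*b$, we obtain

$$Y_t=SF(t)-r\int_0^t\bar F+W_t+E_t,\qquad\limsup_{t\to\infty}\mathbb E|E_t|=O(r^{3/8}),$$

$$W_t=-\int_0^t(\bar F-F*a)(t-s)\,d\tilde D_s+\sum_jq(t-t_j,L^{\rm s}_j).$$

The deterministic part of $Y_t$ tends to $S-r\mu=m_*\sigma\sqrt r$.

The variable $W_t$ has the form in (T1) with $B=O(1)$. The functions $q(\cdot,\ell)$ have uniformly bounded values and total variation. Hence $v_q$ has bounded variation, and $\sum_jv_q(t-t_j)=\lambda\int_0^tv_q+O(1)$. For all large $t$, it follows that $\operatorname{Var}W_t=r\sigma^2+O(\rho)$. By (T1),

$$\limsup_{t\to\infty}\mathbb Ec(Y_t)\le\kappa\sigma\sqrt r+O(r^{3/8}).$$

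Next we check that regular pairs approach $\sigma_F$. Given any admissible pair, truncate its values and its support. Then convolve it with a smooth probability density supported in $[0,\delta]$. These steps preserve nonanticipation and approximate the pair in $L^2$, where convolution with $F$ is a contraction. Last, subtract $\mathbb Eb(u,L)$ from $b$. Since $e$ is centered, this does not increase (1).

For the explicit bound, take $b=0$ and $a(u)=\mathbb P(L'-L>u)$ for $u\ge0$. Then $a(u)=\mathbb E\bar F(u+L)$, so $\int\bar F\cdot(F*a)=\|a\|_2^2$. Also, $\|F*a\|_2\le\|a\|_2$. Therefore

$$\sigma^2(a,0)\le\int_0^\infty\bar F^2-\|a\|_2^2+\int_0^\infty F\bar F=\mu-\|a\|_2^2 .\qquad∎$$

### A.4 Proof of Theorem 2

Theorem 1 always gives $C^*(r)=O(\sqrt r)$. Suppose that Assumption 2 holds, $\ell_0=0$, and $\varphi$ has no zero with $\operatorname{Re}z>0$. Then $\sigma_0=0$ by (4). Lemma 4 and Theorem 1 give $C^*(r)=o(\sqrt r)$.

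It remains to prove two lower bounds. Fix $r\ge1$ and a policy of finite cost.

*Case 1: $\ell_0>0$.* Orders issued after time $t$ arrive after time $t+\ell_0$. Given the history at time $t$, each outstanding order arrives by $t+\ell_0$ with probability $\pi(t-s_j)$. These events are conditionally independent of each other and of future demand. So $Y_{t+\ell_0}-\hat Y_t$ conditionally has the form in (T1), with $B=1$ and variance

$$V_t=r\ell_0+\sum_{j\text{ outstanding at }t}\pi(t-s_j)\big(1-\pi(t-s_j)\big).$$

By (T1) and the definition of $\kappa$,

$$\mathbb Ec(Y_{t+\ell_0})\ge\kappa\,\mathbb E\sqrt{V_t}-O(1). \tag{5}$$

Since $V_t\ge r\ell_0$, the cost is $\Omega(\sqrt r)$.

*Case 2: $\varphi(z)=0$ and $\operatorname{Re}z>0$.* Fix $t\ge0$. Put $X=\tilde D_{t+1}-\tilde D_t$ and $\xi=\operatorname{sign}X-\mathbb E\operatorname{sign}X$. Then $|\xi|\le2$, and $m=\mathbb E[\xi X]=\mathbb E|X|\ge\sqrt r/2$.

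Given $X$, the demands in $(t,t+1]$ are uniformly placed. Hence $\mathbb E[\xi D_{t+u}]=m\min(u,1)$ for $u\ge0$.

Let $g(u)=\mathbb E[\xi O_{t+u}]$. It vanishes for $u\le0$, because $\xi$ is centered and independent of the history at time $t$. By Lemma 2, it grows at most linearly. By (2) and Lemma 1,

$$\mathbb E[\xi Y_{t+u}]=(F*g)(u)-m\min(u,1),\qquad u\ge0 .$$

Take Laplace transforms at $z$. The first term on the right contributes $\varphi(z)\int_0^\infty e^{-zu}g(u)\,du=0$. Thus

$$m\,\frac{|1-e^{-z}|}{|z|^2}\le2\int_0^\infty e^{-u\operatorname{Re}z}\,\mathbb E|Y_{t+u}|\,du .$$

Average over $t\in[0,T]$. For any $\epsilon>0$ and all large $T$, we have $\int_0^T\mathbb E|Y_{t+u}|\,dt\le(\langle Y\rangle+\epsilon)(T+u)$ for every $u\ge0$. Letting $T\to\infty$ and then $\epsilon\to0$ gives

$$\langle Y\rangle\ge\frac{\operatorname{Re}z\,|1-e^{-z}|}{4|z|^2}\sqrt r .$$

The coefficient is positive because $|e^{-z}|<1$. ∎

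### A.5 Proof of Theorem 3

The hypothesis implies Assumption 2, so Lemma 4 and Theorem 1 give the upper bound. For the lower bound, we may assume that $\ell_0>0$. We may also restrict attention to policies of cost at most $C^*(r)+1$, for which $\langle Y\rangle=O(\sqrt r)$. We show that, uniformly over these policies,

$$\langle(r\sigma_0^2-V)^+\rangle=o(r). \tag{6}$$

The theorem then follows from (5) and the inequality $\sqrt V\ge\sqrt v-(v-V)^+/\sqrt v$, with $v=r\sigma_0^2$.

Apply Lemma 1 to $g(u,\ell)=-e(u,\ell)\pi(u)(1-\pi(u))$, for which $v_g\le\bar F$. With Lemma 2, this gives

$$\Big\langle V-r\ell_0-\sum_j\psi(\cdot-s_j)\Big\rangle\le\sqrt{2r\mu}. \tag{7}$$

Fix $\epsilon>0$. Put $\psi_\delta(u)=\inf_{[u,u+\delta]}\psi$ for $u\ge0$. The function $\psi$ is right-continuous and integrable, so $\int\psi_\delta\ge\int\psi-\epsilon$ for some $\delta>0$. Let $\eta$ be a smooth probability density supported in $[0,\delta]$. Then $\psi\ge\psi_\delta*\eta$.

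Apply (T3) to the convolution of $F$ with a Gaussian density. It yields a continuous, compactly supported function $\chi$ on $\mathbb R$ with $\|\psi_\delta-F*\chi\|_1\le\epsilon$. Put $K=\chi*\eta$. Then

$$\psi\ge F*K-|g_1|,\qquad\|g_1\|_1\le\epsilon,\qquad\int K\ge\int\psi-2\epsilon, \tag{8}$$

where $g_1=(\psi_\delta-F*\chi)*\eta$ has support bounded from below.

Integration by parts and (2) give

$$\sum_j(F*K)(t-s_j)=\int K'(t-s)(F*O)_s\,ds=\int K(t-s)\,dD_s+\int K'(t-s)(Y_s-N_s)\,ds .$$

For large $t$, the first integral on the right has mean $r\int K$ and variance $r\int K^2$. The time average $\langle\cdot\rangle$ of the second is at most $\|K'\|_1(\langle Y\rangle+\langle N\rangle)$.

Combine this with (7) and (8), and apply Lemma 2 to $|g_1|$. We get

$$\langle(r\sigma_0^2-V)^+\rangle\le4\epsilon r+C_\epsilon\sqrt r,$$

where $C_\epsilon$ depends on neither $r$ nor the policy. Since $\epsilon$ is arbitrary, (6) follows. ∎

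### A.6 Proof of Theorem 4

Rescaling time changes $r$ by a constant factor. We may therefore take $F=F_k$, the gamma law with transform $(1+z)^{-k}$. Below, $C$ denotes constants that depend only on $k$, and $r$ is large.

**Lower bound.** Fix an integer $n>k+1$, and let $\Delta g(t)=g(t)-g(t-w)$. For $t>0$, we have $F(t)\le Ct^k$ and $|F^{(n)}(t)|\le Ct^{k-n}$. Hence $|\Delta^nF(t)|\le Cw^k$ on $[0,2nw]$, and $|\Delta^nF(t)|\le Cw^nt^{k-n}$ for $t>2nw$. Integrating gives

$$\|\Delta^nF\|_1\le Cw^{k+1}.$$

Take a policy of finite cost. By (2) and Lemma 1,

$$\Delta^nD_t=\mathbb E\Big[\sum_j\Delta^nF(t-s_j)-\Delta^nY_t\ \Big|\ D\Big].$$

Jensen's inequality and Lemma 2 now give $\langle\Delta^nD\rangle\le Crw^{k+1}+2^n\langle Y\rangle$.

For $t\ge nw$, the variable $\Delta^nD_t=\Delta^n\tilde D_t$ equals $\tilde D_t-\tilde D_{t-w}$ plus an independent centered variable. If $rw\ge1$, then Jensen's inequality and (T1) give $\mathbb E|\Delta^nD_t|\ge\sqrt{rw}/2$. Choosing $w=\epsilon r^{-1/(2k+1)}$, we obtain

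$$2^n\langle Y\rangle\ge\big(\tfrac12\sqrt\epsilon-C\epsilon^{k+1}\big)\,r^{k/(2k+1)} .$$

The bracket is positive for a small fixed $\epsilon$.

**Upper bound.** *Step 1: an ordering pattern whose mean effect falls in a short window.* Fix a smooth probability density $\eta$ supported in $(0,1)$. For $w\le1$, put $\eta_w(t)=\eta(t/w)/w$. Let $n=\lceil k\rceil$ and

$$g=F_{n-k}*(1+\partial_t)^n\eta_w,$$

where convolution with $F_0$ is the identity. Comparing Laplace transforms gives $F*g=\eta_w$.

On $[0,2w]$, we have $|g|\le Cw^{-n-1}w^{n-k}=Cw^{-k-1}$. If $k$ is an integer, then $g$ vanishes beyond $w$. Otherwise, for $t>2w$, move the derivatives onto the gamma density. Since $(1+\partial_t)^n[e^{-t}t^{n-k-1}]$ is a constant multiple of $e^{-t}t^{-k-1}$, we get $|g(t)|\le Ct^{-k-1}$. In both cases there is a constant $C_0$, independent of $w$, with

$$\sup_t\sum_{i\in\mathbb Z}|g(t-iw)|\le C_0w^{-k-1}. \tag{9}$$

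*Step 2: the policy.* By (2), the disturbance $U_t=\tilde D_t-N_t$ is observable at time $t$. The policy cancels a bounded amount of it in each window. It carries the remainder forward, as in error feedback (Seide et al. 2014).

> **Algorithm 2: Clipped replenishment**
>
> 1. Set $w=(C_0^2/r)^{1/(2k+1)}$ and $x=\sqrt{rw}$.
> 2. At each time $iw$, $i\ge1$, compute $J_i=U_{iw}-\sum_{l<i}v_l$. Let $v_i$ be $J_i$ clipped to $[-x,x]$.
> 3. Issue orders so that $O_t=\lfloor Q_t\rfloor$, where
> $$Q_t=r\mu+rt+\sum_{i\ge1:\ iw<t}v_i\int_0^{t-iw}g .$$

We have $C_0xw^{-k-1}=r$. By (9), $0\le Q'_t\le2r$ for $t>0$, so the policy is feasible.

Let $H(t)=\int_0^t\eta_w$, which equals one for $t\ge w$. By (2) and Step 1,

$$Y_t=r\mu F(t)-r\int_0^t\bar F+\sum_iv_iH(t-iw)-U_t+O(1).$$

The first two terms cancel as $t\to\infty$. Hence, for large $t\in[iw,(i+1)w)$,

$$|Y_t|\le|J_i|+x+|U_t-U_{iw}|+O(1). \tag{10}$$

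The remainder satisfies $J_{i+1}=(J_i-v_i)+U_{(i+1)w}-U_{iw}$. Also $U_0=0$, and $\pm(J_i-v_i)\le(\pm J_i-x)^+$. Induction on $i$, for each sign separately, gives

$$|J_i|\le x+\max_{1\le m\le i}\big(|U_{iw}-U_{(i-m)w}|-mx\big)^+. \tag{11}$$

*Step 3: increments of the disturbance.* Let $0\le s<t$ with $t-s\le mw$, where $m\ge1$ is an integer. Put $p_j=F(t-s_j)-F(s-s_j)$. Then

$$N_t-N_s=\sum_j\big(\mathbf 1\{s<s_j+L_j\le t\}-p_j\big).$$

For all large $t$, we have $\mu\,\mathbb P(s<L\le t)\le t-s$. Indeed, if $s\ge t/2$, then the density is at most $1/\mu$ on $[s,t]$. Otherwise $t-s\ge\mu$. Since $Q_0=r\mu$, $Q'\le2r$ and $x\ge1$, it follows that surely

$$\sum_jp_j=\int(O_{t-\ell}-O_{s-\ell})\,dF(\ell)\le2r(t-s)+1+r\mu\,\mathbb P(s<L\le t)\le4mx^2 .$$

Given $\mathcal H_{j-1}$, the $j$-th summand of $N_t-N_s$ is a centered Bernoulli variable with parameter $p_j$. For $|\theta|\le1$, its conditional moment generating function is at most $e^{\theta^2p_j}$. Multiplying in the order of issue gives an exponential supermartingale, and hence

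$$\mathbb E\big[e^{\theta(N_t-N_s)}\mid D\big]\le e^{4\theta^2mx^2}.$$

Also, $\mathbb Ee^{\theta(\tilde D_t-\tilde D_s)}\le e^{\theta^2mx^2}$. Therefore $\mathbb Ee^{\theta(U_t-U_s)}\le e^{5\theta^2mx^2}$.

Take $\theta=\pm1/(10x)$ and use $y^+\le10x\,e^{y/(10x)}$. This yields

$$\mathbb E\big(|U_t-U_s|-mx\big)^+\le20x\,e^{-m/20}.$$

Summing over $m$ in (11) gives $\mathbb E|J_i|=O(x)$ for all large $i$. The case $m=1$ gives $\mathbb E|U_t-U_{iw}|=O(x)$. By (10), $\langle Y\rangle=O(x)=O(r^{k/(2k+1)})$. ∎
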